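\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Example}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Args}{\mathit{Args}}
\newcommand{\SCCS}{\mathit{SCCS}_{\cF}}
\newcommand{\outpar}{\mathit{outpar}_{\cF}}
\newcommand{\res}[1]{\cF{\downarrow}_{#1}}

\begin{document}

\title{On SCC-recursiveness in Fuzzy Argumentation:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An argumentation semantics is \emph{SCC-recursive} if its extensions can be assembled recursively along the \emph{strongly connected components} (SCCs) of the attack graph. Wang and Shen proved that the admissible, complete, preferred and grounded semantics of finite \emph{fuzzy argumentation frameworks} have this property. We give a short, self-contained proof of their theorem. Conflict-freeness and defence are merged into one operator, and a direct computation shows that this operator commutes with restriction to a component whenever the restricted operator is applicable. The admissible and complete cases follow at once. The preferred and grounded cases need a few more lines and share one induction.
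\end{abstract}

\section{Introduction}

Abstract argumentation asks which arguments can be accepted together when some of them attack others. In Dung's \emph{argumentation frameworks} (AF) \cite{dung}, a \emph{semantics} answers this question by selecting sets of nodes in a directed graph. In the \emph{fuzzy argumentation frameworks} (FAF) of Wu et al.\ \cite{wu}, arguments and attacks carry degrees in $[0,1]$, and the selected sets are fuzzy.

\emph{SCC-recursiveness}, introduced by Baroni, Giacomin and Guida \cite{bgg}, says that the selection can be made one strongly connected component at a time. Wang and Shen \cite{ws} formulated it for FAFs with finitely many arguments. Their main theorem states that the admissible, complete, preferred and grounded semantics are SCC-recursive.

Their proof follows the plan of \cite{bgg}. It transfers defence from the framework to a component and back by two lemmas, each with its own admissibility hypothesis. It then recovers conflict-freeness by a descent through the components, and treats each further semantics separately.

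Most of this work disappears when conflict-freeness and defence are handled together. Let $N(E)$ be the part of the framework that survives the attacks of a fuzzy set $E$, and let $C$ be the fuzzy set within which extensions are sought. We use the operator
\[
T(E)=C\cap N(E)\cap N(N(E)).
\]
The admissible extensions are the solutions of $E\subseteq T(E)$, and the complete ones are the solutions of $E=T(E)$. Such descriptions are familiar for Dung's AFs \cite{bd,dung}. The key step here is the identity
\[
T(E)|_S=T'(E|_S),
\]
where $T'$ is the same operator for the sub-framework that the schema assigns to the component $S$. It holds whenever $E|_S$ lies in that sub-framework, and $E$ need not be admissible or even conflict-free.

From this identity we obtain Theorems 1--5 of \cite{ws}, for every finite FAF and every $C$. The only result we quote is the Knaster--Tarski theorem, which \cite{ws} also uses.

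Sections \ref{sec:prelim} and \ref{sec:scc} give the definitions. The whole proof is in Section \ref{sec:proof}. Section \ref{sec:example} illustrates the identity, and Section \ref{sec:discussion} compares the proof with earlier work.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fuzzy Set Theory}

Let $\Args$ be a finite nonempty set. A \emph{fuzzy set} \cite{zadeh} is a map $X:\Args\to[0,1]$. Inclusion, union and intersection are the pointwise $\le$, $\max$ and $\min$. A \emph{point} is a pair $(x,a)\in\Args\times[0,1]$, and $(x,a)\in X$ means $a\le X(x)$.

For an ordinary set $S\subseteq\Args$, put $\bar S=\Args\setminus S$. The fuzzy set $X|_S$ agrees with $X$ on $S$ and vanishes on $\bar S$. We identify a fuzzy set on $S$ with its extension by zero.

\subsection{Fuzzy Argumentation Frameworks}

\begin{defn}[\cite{wu,ws}]
An \emph{FAF} over $\Args$ is a pair $\cF=\langle\cA,\cR\rangle$ of maps $\cA:\Args\to[0,1]$ and $\cR:\Args\times\Args\to[0,1]$. Write $r_{yx}=\cR(y,x)$ and $b*r=\min\{b,r\}$.
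\begin{itemize}
\item The attack of $(y,b)$ on $(x,a)$ is \emph{tolerable} if $b*r_{yx}+a\le 1$, and \emph{sufficient} otherwise.
\item The point $(y,b)$ \emph{weakens} $(x,a)$ to $(x,\min\{a,1-b*r_{yx}\})$. A fuzzy set weakens $(x,a)$ to $(x,a')$ if one of its points does. Degree $0$ is allowed, so a weakening may change nothing.
\item A fuzzy set $E\subseteq\cA$ is \emph{conflict-free} if no point of $E$ sufficiently attacks a point of $E$.
\item A fuzzy set $E\subseteq\cA$ \emph{weakening defends} $(x,a)\in\cA$ if every $(y,b)\in\cA$ that sufficiently attacks $(x,a)$ is weakened by $E$ to a point whose attack on $(x,a)$ is tolerable. The points so defended form the fuzzy set $F_\cF(E)\subseteq\cA$.
\end{itemize}
\end{defn}

The recursion requires semantics relative to a fuzzy set $C$.

\begin{defn}[\cite{ws}]\label{def:sem}
The extensions of $\cF$ \emph{in $C$} are as follows.
\begin{itemize}
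\item $\mathcal{AE}(\cF,C)$, the \emph{admissible} ones, are the conflict-free $E\subseteq\cA$ with $E\subseteq C\cap F_\cF(E)$.
\item $\mathcal{CE}(\cF,C)$, the \emph{complete} ones, are the conflict-free $E\subseteq\cA$ with $E=C\cap F_\cF(E)$.
\item $\mathcal{PE}(\cF,C)$, the \emph{preferred} ones, are the maximal members of $\mathcal{AE}(\cF,C)$.
\item $\mathcal{GE}(\cF,C)$ consists of the \emph{grounded} extension, the least fixed point of $E\mapsto C\cap F_\cF(E)$.
\end{itemize}
The choice $C=\cA$ gives the four semantics of $\cF$ itself.
\end{defn}

These notions depend on $C$ only through $C\cap\cA$, so we need not assume $C\subseteq\cA$.

\section{SCC-recursiveness}\label{sec:scc}

\subsection{Graph Notations}

The \emph{attack graph} of $\cF$ has an edge $y\to x$ when $r_{yx}>0$. Its SCCs, the classes of mutually reachable arguments, form a partition $\SCCS$ of $\Args$. For $S\in\SCCS$, let $\outpar(S)$ be the set of arguments in $\bar S$ that have an edge into $S$.

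Let $\cA'\subseteq\cA|_S$. The \emph{restriction} $\res{\cA'}$ is the FAF over $S$ with argument degrees $\cA'$, in which $y\to x$ keeps its degree if $\cA'(y)*r_{yx}+\cA'(x)>1$ and is deleted otherwise.\footnote{Arguments of degree $0$ are isolated in the restriction and have degree $0$ in all its extensions. Discarding them would not affect anything below.}

\subsection{Basic Theory}

\begin{defn}[\cite{ws}]\label{def:local}
Let $E\subseteq\cA$ and $S\in\SCCS$. The \emph{restricted component} is the fuzzy set on $S$ given by
\[
R_\cF(S,E)(x)=\min\Big\{\cA(x),\ 1-\max_{y\in\outpar(S)}E(y)*r_{yx}\Big\},
\]
where an empty maximum is $0$. The \emph{defended component} $D_\cF(S,E)$ consists of the points $(x,a)\in\cA$ with $x\in S$ such that, for every $y\in\outpar(S)$, $E$ weakens $(y,\cA(y))$ to a point whose attack on $(x,a)$ is tolerable.
\end{defn}

Given $C$, we call the pair
\[
\big(\res{R_\cF(S,E)},\ D_\cF(S,E)\cap C\big)
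\]
the \emph{local problem} of $E$ at $S$. The informal description in \cite{ws} takes $D_\cF(S,E)$ to lie inside $R_\cF(S,E)$. By the remark after Definition \ref{def:sem}, imposing this bound does not change the extensions of the local problem, so our results cover both readings.

\begin{defn}[\cite{bgg,ws}]\label{def:rec}
A \emph{base function} $\mathcal{BF}$ assigns a family of fuzzy subsets of $\cA\cap C$ to each pair $(\cF,C)$ with $|\SCCS|=1$. It determines a function $\mathcal{GF}$ as follows. If $|\SCCS|=1$, then $\mathcal{GF}(\cF,C)=\mathcal{BF}(\cF,C)$. Otherwise $\mathcal{GF}(\cF,C)$ consists of the $E\subseteq\cA$ such that
\[
E|_S\in\mathcal{GF}\big(\res{R_\cF(S,E)},\,D_\cF(S,E)\cap C\big)\quad\text{for all }S\in\SCCS.
\]
A semantics is \emph{SCC-recursive} if, for some base function, the set of extensions of every FAF $\cF$ is $\mathcal{GF}(\cF,\cA)$.
\end{defn}

\section{SCC-recursive Characterization of Semantics}\label{sec:proof}

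\subsection{The Semantics in Terms of One Operator}

Fix $\cF$ and $C$. For $X\subseteq\cA$, define
\[
N(X)(x)=\min\Big\{\cA(x),\ \min_{y\in\Args}\big(1-X(y)*r_{yx}\big)\Big\}.
\]
Thus a point of $\cA$ lies in $N(X)$ exactly when all attacks on it from $X$ are tolerable. The map $N$ reverses inclusion, and
\begin{equation}\label{eq:union}
N(X\cup Y)=N(X)\cap N(Y).
\end{equation}
Write $N^2=N\circ N$ and put
\[
T(X)=C\cap N(X)\cap N^2(X)=C\cap N\big(X\cup N(X)\big).
\]
The first lemma rewrites the definitions in terms of $N$.

\begin{lem}\label{lem:dict}
A fuzzy set $E\subseteq\cA$ is conflict-free iff $E\subseteq N(E)$. For all $E\subseteq\cA$ and $S\in\SCCS$,
\[
F_\cF(E)=N^2(E),\quad R_\cF(S,E)=N(E|_{\bar S})|_S,\quad D_\cF(S,E)=N\big(N(E)|_{\bar S}\big)|_S.
\]
\end{lem}

\begin{proof}
The claims on conflict-freeness and $R_\cF$ restate the definitions. The lowest degree to which $E$ weakens $(y,b)\in\cA$ is $\min\{b,N(E)(y)\}$. This is largest for $b=\cA(y)$, where it equals $N(E)(y)$. So defending $(x,a)$ against the argument $y$ means that the attack of $(y,N(E)(y))$ on $(x,a)$ is tolerable. Requiring this for all $y$ gives the formula for $F_\cF$. Requiring it for all $y\in\bar S$, with $x\in S$, gives the formula for $D_\cF$.
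\end{proof}

We use the Knaster--Tarski theorem \cite{tarski} in this form: a monotone self-map $f$ of a complete lattice has a least fixed point, which lies below every $X$ with $f(X)\le X$.

\begin{lem}\label{lem:T}
Let $E\subseteq\cA$.
\begin{itemize}
\item[(a)] $E\in\mathcal{AE}(\cF,C)$ iff $E\subseteq T(E)$, and $E\in\mathcal{CE}(\cF,C)$ iff $E=T(E)$.
\item[(b)] The grounded extension in $C$ exists and is the least member of $\mathcal{CE}(\cF,C)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Each of the four conditions implies $E\subseteq N(E)$. In that case $E$ is conflict-free and $N^2(E)\subseteq N(E)$, so $T(E)=C\cap F_\cF(E)$. Both equivalences are now Definition \ref{def:sem}.

(b) The map $f(X)=C\cap N^2(X)$ is monotone on the fuzzy subsets of $\cA$. Let $G$ be its least fixed point. From $G\subseteq N^2(G)$ we get
\[
f(N(G))\subseteq N(N^2(G))\subseteq N(G),
\]
and hence $G\subseteq N(G)$. So $G$ is conflict-free, and therefore complete. Every complete extension is a fixed point of $f$ and thus contains $G$.
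\end{proof}

\subsection{Admissible and Complete Semantics}

The next lemma is the main step.

\begin{lem}\label{lem:local}
Let $E\subseteq\cA$ and $S\in\SCCS$ satisfy $E|_S\subseteq R_\cF(S,E)$. Let $T'$ be the operator $T$ of the local problem of $E$ at $S$. Then
\[
T'(E|_S)=T(E)|_S.
\]
\end{lem}

\begin{proof}
Write $R=R_\cF(S,E)$ and $D=D_\cF(S,E)$, and let $N'$ be the map $N$ of $\res{R}$. For $X\subseteq R$ we have
\[
N'(X)=R\cap N(X),
\]
because a deleted edge $y\to x$ satisfies $1-X(y)*r_{yx}\ge 1-R(y)*r_{yx}\ge R(x)$ and so does not affect the minimum. By Lemma \ref{lem:dict} and \eqref{eq:union},
\begin{equation}\label{eq:one}
N'(E|_S)=N(E|_{\bar S})|_S\cap N(E|_S)=N(E)|_S.
\end{equation}
In particular $N(E)|_S\subseteq R$. In the same way,
\begin{equation}\label{eq:two}
D\cap N'(N'(E|_S))=N\big(N(E)|_{\bar S}\big)\cap R\cap N\big(N(E)|_S\big)=R\cap N^2(E).
\end{equation}
Intersecting \eqref{eq:one}, \eqref{eq:two} and $C$ gives
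\[
T'(E|_S)=C\cap N(E)|_S\cap N^2(E)=T(E)|_S.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:ac}
Let $\sigma\in\{\mathcal{AE},\mathcal{CE}\}$. For every finite FAF $\cF$, every fuzzy set $C$ and every $E\subseteq\cA$, we have $E\in\sigma(\cF,C)$ if and only if
\begin{equation}\label{eq:dec}
E|_S\in\sigma\big(\res{R_\cF(S,E)},\,D_\cF(S,E)\cap C\big)\quad\text{for all }S\in\SCCS.
\end{equation}
\end{thm}

\begin{proof}
Either side implies $E|_S\subseteq R_\cF(S,E)$ for all $S$. For \eqref{eq:dec} this holds by definition, and for $E\in\sigma(\cF,C)$ it follows from $E\subseteq N(E)\subseteq N(E|_{\bar S})$. So Lemma \ref{lem:local} applies at every $S$. The conditions $E\subseteq T(E)$ and $E=T(E)$ can be checked on each $S$ separately, where they read $E|_S\subseteq T'(E|_S)$ and $E|_S=T'(E|_S)$. Now apply Lemma \ref{lem:T}(a).
\end{proof}

\subsection{Preferred and Grounded Semantics}

So far we have used only that the SCCs partition $\Args$. Their order enters now.

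\begin{thm}\label{thm:pg}
The equivalence of Theorem \ref{thm:ac} also holds for $\sigma\in\{\mathcal{PE},\mathcal{GE}\}$.
\end{thm}

\begin{proof}
All extensions of $\cF$ are taken in $C$. List the SCCs so that no edge leads from a later one to an earlier one. Definition \ref{def:local} involves $E$ only on $\outpar(S)$ and on the attackers of $\outpar(S)$. Hence:
\begin{center}
$(\dagger)$\quad the local problem at $S$ depends only on the values of $E$ before $S$.
\end{center}

$\Leftarrow$, \emph{both semantics.} Suppose \eqref{eq:dec} holds for $\mathcal{PE}$ (resp.\ $\mathcal{GE}$). By Theorem \ref{thm:ac} and Lemma \ref{lem:T}(b), $E$ is admissible (resp.\ complete). Let $E'$ be an admissible superset (resp.\ a complete subset) of $E$. It suffices to show that $E'=E$. Assume inductively that they agree before $S$. By $(\dagger)$ they have the same local problem at $S$. By Theorem \ref{thm:ac}, $E'|_S$ is an admissible superset (resp.\ a complete subset) of $E|_S$ in that problem. Since $E|_S$ is maximal (resp.\ least) there, $E'|_S=E|_S$.

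$\Rightarrow$, \emph{grounded.} Define $E'$ on each SCC in turn as the grounded extension of its local problem, which is possible by $(\dagger)$. Then $E'$ satisfies \eqref{eq:dec}, so by the previous paragraph it is the grounded extension $E$.

$\Rightarrow$, \emph{preferred.} Let $E$ be preferred and fix $S$. By Theorem \ref{thm:ac}, $E|_S$ is admissible in the local problem at $S$. Let $X\supseteq E|_S$ also be admissible there, and put $E'=E\cup X$. Then $E'|_S=X$, and by $(\dagger)$ the local problem at $S$ is unchanged. Lemma \ref{lem:local} gives
\[
X\subseteq T'(X)\subseteq T(E')\subseteq N(E')\subseteq N(E).
\]
Together with $E\subseteq N(E)$, this shows $E'\cup N(E')\subseteq N(E)$. Applying $N$,
\[
E\subseteq C\cap N^2(E)\subseteq C\cap N\big(E'\cup N(E')\big)=T(E').
\]
So $E'=E\cup X\subseteq T(E')$, and $E'$ is admissible. Maximality of $E$ forces $E'=E$, that is, $X=E|_S$.
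\end{proof}

\subsection{SCC-recursiveness of Fuzzy Extension Semantics}

\begin{thm}[{\cite[Theorem 5]{ws}}]\label{thm:main}
The admissible, complete, preferred and grounded semantics of finite FAFs are SCC-recursive. Their base functions are $\mathcal{AE}$, $\mathcal{CE}$, $\mathcal{PE}$ and $\mathcal{GE}$, respectively, restricted to FAFs with one SCC.
\end{thm}

\begin{proof}
Let $\sigma$ be one of the four functions, and take it as the base function. We show $\mathcal{GF}(\cF,C)=\sigma(\cF,C)$ for all $\cF$ and $C$ by induction on $|\Args|$. If there is one SCC, this is the definition. Otherwise each local problem has fewer arguments, so $\mathcal{GF}$ and $\sigma$ agree on it. The condition in Definition \ref{def:rec} then becomes \eqref{eq:dec}, and Theorem \ref{thm:ac} or \ref{thm:pg} applies. Finally, take $C=\cA$.
\end{proof}

\section{Illustrating Example}\label{sec:example}

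The following example shows Lemma \ref{lem:local} at work, and explains why $T$ contains the factor $N(E)$.

\begin{exmp}\label{ex}
Consider the graph $u\leftrightarrow v\to x\leftrightarrow y$, with all edges of degree $1$. We write fuzzy sets as vectors in the order $u,v,x,y$. Let $C=\cA=(0.4,0.8,0.9,0.5)$ and $S=\{x,y\}$.

First take $E=(0.2,0.6,0.2,0.5)$. Then $N(E)=(0.4,0.8,0.4,0.5)$ and $N^2(E)=T(E)=E$, so $E$ is complete. On $S$ we find
\[
R_\cF(S,E)=(0.4,0.5),\qquad D_\cF(S,E)=(0.2,0.5).
\]
Since $0.4+0.5\le1$, the restriction deletes both edges inside $S$. So $T'$ is constant, with value $(0.2,0.5)=T(E)|_S$.

Now take $E=(0.4,0.8,0,0)$, which is not conflict-free. Then $N(E)=(0.2,0.6,0.2,0.5)$ and $N^2(E)=(0.4,0.8,0.4,0.5)$, while
\[
R_\cF(S,E)=(0.2,0.5),\qquad D_\cF(S,E)=(0.4,0.5).
\]
Again the restriction has no edges. The argument $x$ is defended to degree $0.4$ in $\cF$, but only to degree $0.2$ in the local problem. Thus defence alone does not commute with restriction. The factor $N(E)$ removes the discrepancy: $T(E)|_S=T'(E|_S)=(0.2,0.5)$.
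\end{exmp}

\section{Discussion and Conclusion}\label{sec:discussion}

Baroni, Giacomin and Guida \cite{bgg} proved that Dung's semantics are SCC-recursive. Their plan of proof was adapted to collective attacks by Dvo\v{r}\'ak et al.\ \cite{setaf}, and to FAFs by Wang and Shen \cite{ws}. Gaggl and Strass \cite{gs} gave a related decomposition for abstract dialectical frameworks. The fuzzy schema and the statements of Theorems \ref{thm:ac}--\ref{thm:main} belong to \cite{ws}. Our proof also draws on three lines of earlier work.

Firstly, $N$ is a fuzzy form of Pollock's operator \cite{pollock}, which Grossi and Modgil \cite{gm} call the neutrality function. Dung \cite{dung} observed that its square is the characteristic function. When all arguments and edges have degree $1$, $N$ is the right-hand side of Gabbay's equations $Eq_{\max}$ \cite{gabbay}. Besnard and Doutre \cite{bd} described Dung's semantics by single set equations, and Lemma \ref{lem:T}(a) is a fuzzy version of such a description.

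Secondly, Vennekens, Gilis and Denecker \cite{vgd} derived splitting theorems for nonmonotonic logics by splitting an operator on a product lattice. We follow this viewpoint without using their theorems. The operator has to be chosen with care, as Example \ref{ex} shows: restricting $F_\cF$ does not always give the local characteristic function, whereas restricting $T$ gives $T'$. The induction and the componentwise construction in Theorem \ref{thm:pg} are standard, and versions of them appear in \cite{bgg,vgd,ws}.

Thirdly, the proof of Theorem \ref{thm:ac} works for any partition of the arguments. For labellings of Dung's AFs, decomposition along arbitrary partitions was studied by Baroni et al.\ \cite{io}.

Compared with the proof in \cite{ws}, the savings are as follows.
\begin{itemize}
\item The two defence-transfer lemmas (Lemmas 1 and 2 there) and the descent argument for conflict-freeness are replaced by equations \eqref{eq:one} and \eqref{eq:two}.
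\item Complete semantics needs no argument of its own.
\item The case analysis for enlarging an admissible extension (Lemma 3 there) becomes two chains of inclusions. We use neither the existence of preferred extensions nor their completeness.
\item The grounded extension is shown to be conflict-free without iterating the characteristic function, and one direction of its decomposition is deduced from the other.
\end{itemize}

The proof uses only that $b*r\in[0,1]$ is nondecreasing in $b$ and vanishes when $b$ or $r$ does. It therefore remains valid when $*$ is any t-norm. Read with $\{0,1\}$ in place of $[0,1]$, it also proves the SCC-recursiveness of the same four semantics for finite Dung AFs.

\begin{thebibliography}{99}

\bibitem{io}
P.~Baroni, G.~Boella, F.~Cerutti, M.~Giacomin, L.~van der Torre and S.~Villata.
On the input/output behavior of argumentation frameworks.
\emph{Artificial Intelligence}, 217:144--197, 2014.

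\bibitem{bgg}
P.~Baroni, M.~Giacomin and G.~Guida.
SCC-recursiveness: a general schema for argumentation semantics.
\emph{Artificial Intelligence}, 168(1--2):162--210, 2005.

\bibitem{bd}
P.~Besnard and S.~Doutre.
Characterization of semantics for argument systems.
In \emph{Proceedings of KR}, 2004.

\bibitem{dung}
P.~M. Dung.
On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games.
\emph{Artificial Intelligence}, 77:321--357, 1995.

\bibitem{setaf}
W.~Dvo\v{r}\'ak, M.~K\"onig, M.~Ulbricht and S.~Woltran.
Rediscovering argumentation principles utilizing collective attacks.
arXiv:2205.03151, 2022.

\bibitem{gabbay}
D.~M. Gabbay.
Equational approach to argumentation networks.
\emph{Argument \& Computation}, 3, 2012.

\bibitem{gs}
S.~A. Gaggl and H.~Strass.
Decomposing abstract dialectical frameworks.
In \emph{Proceedings of COMMA}, 2014.

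\bibitem{gm}
D.~Grossi and S.~Modgil.
On the graded acceptability of arguments in abstract and instantiated argumentation.
arXiv:1811.03355, 2018.

\bibitem{pollock}
J.~L. Pollock.
Defeasible reasoning.
\emph{Cognitive Science}, 11:481--518, 1987.

\bibitem{tarski}
A.~Tarski.
A lattice-theoretical fixpoint theorem and its applications.
\emph{Pacific Journal of Mathematics}, 5:285--309, 1955.

\bibitem{vgd}
J.~Vennekens, D.~Gilis and M.~Denecker.
Splitting an operator: algebraic modularity results for logics with fixpoint semantics.
\emph{ACM Transactions on Computational Logic}, 7(4), 2006. arXiv:cs/0405002.

\bibitem{ws}
Z.~Wang and Y.~Shen.
On SCC-recursiveness in quantitative argumentation.
arXiv:2006.08880. An earlier version, by Z.~Wang and J.~Wu, is titled \emph{The SCC-recursiveness principle in fuzzy argumentation frameworks}.

\bibitem{wu}
J.~Wu, H.~Li, N.~Oren and T.~J. Norman.
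G\"odel fuzzy argumentation frameworks.
In \emph{Proceedings of COMMA}, 2016.

\bibitem{zadeh}
L.~A. Zadeh.
Fuzzy sets.
\emph{Information and Control}, 8:338--353, 1965.

\end{thebibliography}

\end{document}
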